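# On the Polyhedrality of Iterated Chvátal-Gomory Closures: Every Finite or Cofinite Pattern Occurs in Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chvátal-Gomory closure of an unbounded irrational polyhedron may or may not be a polyhedron. We determine how this property can behave under iteration, for closed convex sets with full-dimensional integer hull. The set of rounds at which the closure is a polyhedron is always finite or cofinite. There is no other restriction: every finite or cofinite set of rounds is realized by a pointed polyhedron in $\mathbb R^5$ whose description uses a single irrational number. Within the same class of sets, five is the least dimension in which all these patterns occur.

**Keywords:** Chvátal-Gomory closure · Polyhedral · Irrational polyhedron · Chvátal rank.

## 1 Introduction

A basic question about a family of cutting-planes is whether its closure is a polyhedron. Since closures are applied in rounds, one also wants to know whether the answer persists from one round to the next. We study this for Chvátal-Gomory (CG) cuts. Throughout, a polyhedron may have real data, $\mathbb N=\{1,2,\dots\}$, and an affine function is *integral* if all its coefficients, including the constant, are integers.

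**Definition 1.** Let $S\subseteq\mathbb R^n$ be closed and convex. A *cut* of $S$ is an integral affine function $f$ with $\sup_S f<1$. The *CG closure* is
$$S':=\{x\in S\mid f(x)\le 0\text{ for every cut } f\}.$$
Put $S^{(0)}=S$ and $S^{(k+1)}=(S^{(k)})'$. The *pattern* of $S$ is
$$\Pi(S):=\{k\in\mathbb N\mid S^{(k)}\text{ is a polyhedron}\}.$$
We call $S$ *solid* if $\operatorname{conv}(S\cap\mathbb Z^n)$ is full-dimensional.

If $S$ is pointed (contains no line), the condition $x\in S$ is redundant, because $S$ is then an intersection of rational half-spaces [4].

Schrijver [6] proved that all closures of a rational polyhedron are rational polyhedra, and that they reach the integer hull after finitely many rounds. Dunkel and Schulz [5] and Dadush, Dey and Vielma [3] proved that the closure of any polytope is a rational polytope; see also [1]. Zhu [8, Theorem 3] obtained a rational closure for a class of solid irrational polyhedra whose unbounded facets have rational normals, and asked for more general sufficient conditions for polyhedrality. A later theorem of Zhu [9] implies that the closure of a solid polyhedron is a *rational* polyhedron exactly when the recession cone is rational.

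In all these positive results the pattern is $\mathbb N$. If the recession cone is irrational, a closure can still be a polyhedron, though not a rational one. To our knowledge the possible patterns have not been studied. Our first result is a dichotomy.

**Theorem 1.** *Let $S$ be a solid closed convex set. Then $\Pi(S)$ is infinite iff the sequence $S^{(k)}$ is eventually constant and equal to a polyhedron. In particular, $\Pi(S)$ is finite or cofinite.*

The second result says that nothing more is true in general.

**Theorem 2.** *Let $\alpha$ be irrational and let $A\subseteq\mathbb N$ be finite or cofinite. There is a solid pointed polyhedron $P\subseteq\mathbb R^5$, with data in $\mathbb Q+\mathbb Q\alpha$, such that $\Pi(P)=A$. Its recession cone depends only on $\alpha$.*

Thus polyhedrality can be lost and regained at any finitely many prescribed rounds. Unlike rational polyhedrality, it cannot be read off the recession cone. The third result shows that the dimension is optimal.

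**Theorem 3.** *Let $P\subseteq\mathbb R^n$ be a solid polyhedron.*

1. *If $n\le2$, then $\Pi(P)$ is $\emptyset$ or $\mathbb N$.*
2. *If $n\le 3$ and $\Pi(P)$ contains some $k\ge2$, then it contains every larger integer.*
3. *If $n\le 4$ and $\Pi(P)$ is infinite and contains $3,4,5$, then it contains every $k\ge3$.*

*Consequently, no solid closed convex set in dimension at most four has the pattern $\mathbb N\setminus\{7\}$.*

Part 2 does not extend to dimension four, where polyhedrality can be lost for good after any number of rounds. Write $\tau(v):=\min\{v,1-v\}$.

**Theorem 4.** *For irrational $\alpha$ and $N\in\mathbb N$, the solid polyhedron*
$$\{(v,w_2,w_3,y)\in\mathbb R^4\mid 0\le v\le1,\ \ w_2,w_3\le N\tau(v),\ \ \alpha(w_2-w_3)-y\le\tau(v)\}$$
*has the pattern $\{1,\dots,N\}$.*

Sect. 2 gives a sufficient condition for polyhedrality that allows irrational recession cones, and proves Theorem 1. Sect. 3 contains the constructions for Theorems 2 and 4. Sect. 4 proves Theorem 3.

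## 2 Equivalent Condition for Eventual Polyhedrality

We use three standard facts without further mention.

- If an integral affine map sends $S$ into $T$, it sends $S'$ into $T'$.
- $S'$ contains $S\cap\mathbb Z^n$, and $S'+\operatorname{rec}S=S'$. So all closures of a solid set are solid and have the same recession cone.
- *Local finiteness* (see [1]). If $S$ contains the ball of radius $\varepsilon$ about $x$, every cut violated by $x$ has a normal of length less than $1/\varepsilon$. So near an interior point of $S$, finitely many cuts define $S'$.

A direction is *irrational* if it is not a multiple of an integer vector. An *irrational edge* is an unbounded edge with irrational direction.

Let $P$ be a pointed polyhedron and $r$ an extreme ray of $C=\operatorname{rec}P$. The image of $P$ in $\mathbb R^n/\mathbb Rr$ is pointed, and its recession cone is the image of $C$. Its vertices are the images of the unbounded edges of $P$ with direction $r$.

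### 2.1 Limits of Cuts

Write $\vec f$ for the linear part of an affine function $f$. We say that $f$ is *decreasing on* a pointed polyhedron $F$ if $\vec f<0$ on $\operatorname{rec}F\setminus\{0\}$.

Let $V(F)\subseteq\mathbb R^{n+1}$ be the linear hull of $F\times\{1\}$. Affine functions on $\operatorname{aff}F$ are the same as linear forms on $V(F)$. Let $\mathcal L(F)$ consist of those that take integer values on $V(F)\cap\mathbb Z^{n+1}$. By Kronecker's theorem, $\mathcal L(F)$ is exactly the set of limits of restrictions of integral affine functions to $\operatorname{aff}F$. If $\operatorname{aff}F$ contains an integer point, then $f\in\mathcal L(F)$ just means that $f$ is integer-valued on $\operatorname{aff}F\cap\mathbb Z^n$.

The next lemma adapts to unbounded faces the lifting argument used for compact faces in [1, 3, 5].

**Lemma 1.** *Let $F$ be a nonempty face of a pointed polyhedron $P$. If $f\in\mathcal L(F)$ is decreasing on $F$ and $\max_Ff<1$, then $f\le0$ on $F\cap P'$.*

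*Proof.* Both hypotheses survive small perturbations of $f$, so we may assume that $f$ is integral. Choose an affine $g$ with $g\le 0$ on $P$ and $F=P\cap\{g=0\}$. Dirichlet's theorem gives integers $t_j\to\infty$ and affine functions $e_j\to0$ such that $t_jg+e_j$ is integral. Put $f_j=f+t_jg+e_j$.

For large $j$ we have $f_j<1$ at every vertex of $P$ and $\vec f_j<0$ on every extreme ray. For the vertices and rays of $F$ this follows from the hypotheses, and for the others the term $t_jg$ dominates. So $f_j$ is a cut of $P$, and $f_j\to f$ pointwise on $F$. □

**Lemma 2.** *Let $I$ be a point, a segment or a half-line. If $I$ is a half-line with rational direction, assume that it contains an integer point. For every $x\in I$ outside $\operatorname{conv}(I\cap\mathbb Z^n)+\operatorname{rec}I$, there is a cut $f$ of $I$ that is decreasing on $I$ and has $f(x)>0$.*

*Proof.* The requirements are open conditions, so it suffices to find such an $f$ in $\mathcal L(I)$. Let $\varepsilon>0$ be small.

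Suppose $\operatorname{aff}I$ has no integer point. Then the last coordinates of the vectors in $V(I)\cap\mathbb Z^{n+1}$ are all divisible by some $q\ge2$, so the constant $1/q$ lies in $\mathcal L(I)$. This settles the bounded case. Otherwise the direction $r$ of $I$ is irrational, so $(r,0)$ is not in the span of $V(I)\cap\mathbb Z^{n+1}$. Take a form $s$ vanishing on this span with $\vec s(r)=1$, and put $f=1/q-\varepsilon s$.

Now suppose $\operatorname{aff}I$ is a line with an integer point. Choose an affine coordinate $s$ on it in which the integer points are either $\{s\in\mathbb Z\}$ or $\{s=0\}$.

- If $I$ has an integer point, arrange that $s=0$ at the one nearest to $x$ and that $s(x)>0$. Take $f=s$ in the first case and $f=\varepsilon s$ in the second.
- If $I$ has no integer point, we can arrange $I\subseteq\{0<s<1\}$ in the first case and take $f=s$. In the second case arrange $I\subseteq\{s>0\}$ and take $f=1-\varepsilon s$. □

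Together the two lemmas give the following.

**Corollary 1.** *Let $P$ be a pointed polyhedron. A vertex or bounded edge $I$ satisfies $I\cap P'=\operatorname{conv}(I\cap\mathbb Z^n)$. An irrational edge that meets $P'$ contains an integer point.*

### 2.2 Closures Seen Along a Ray

Let $P$ be a solid polyhedron and $0\ne r\in\operatorname{rec}P$. Let the rows of $B\in\mathbb Z^{m\times n}$ be a basis of the lattice $\{c\in\mathbb Z^n\mid cr=0\}$. Then $\ker B$ is the smallest rational subspace containing $r$. We have $m\le n-1$, and $m\le n-2$ if $r$ is irrational. The polyhedron $T:=BP\subseteq\mathbb R^m$ is solid. Define
$$P_{r,k}:=\{x\in P\mid Bx\in T^{(k)}\}.$$

**Lemma 3.** *We have $P^{(k)}\subseteq P_{r,k}\subseteq\operatorname{cl}(P^{(k)}+\mathbb Rr)$. In particular, if $P^{(k)}$ is a polyhedron, then*
$$P^{(k)}+\mathbb Rr=P_{r,k}+\mathbb Rr,\tag{1}$$
*and $T^{(k)}=BP^{(k)}$ is a polyhedron.*

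*Proof.* The first inclusion holds because $B$ is integral. Since $P_{r,k}$ is convex and full-dimensional, the second follows from this statement: if $x\in\operatorname{int}P_{r,k}$, then $x+\lambda r\in P^{(k)}$ for all large $\lambda$. We prove it by induction on $k$, the case $k=0$ being clear.

Let $x\in\operatorname{int}P_{r,k+1}$. Applying the hypothesis to the vertices of a small simplex around $x$ gives a point $\bar x=x+\lambda_0r\in\operatorname{int}P^{(k)}$. Every cut $f$ of $P^{(k)}$ has $\vec f(r)\le0$, and only finitely many are violated by $\bar x$.

If $\vec f(r)=0$, then $f=g\circ B$ with $g$ integral. By the hypothesis, $\sup_{T^{(k)}}g=\sup_{P^{(k)}}f<1$, so $f(\bar x)=g(Bx)\le0$. Hence each violated cut has $\vec f(r)<0$, and moving further along $r$ satisfies all of them. □

If $P$ contains a line with direction $r$, the lemma gives
$$P^{(k)}=P_{r,k}\ \text{ for all }k,\qquad \Pi(P)=\Pi(T).\tag{2}$$

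### 2.3 A Sufficient Condition

The first assertion of the next lemma is contained in [9]. We include a short derivation from the case of polytopes.

**Lemma 4.** *If $R$ is a pointed polyhedron with rational recession cone, then $R'$ is a rational polyhedron. Hence, by [6], all $R^{(k)}$ are polyhedra, and $R^{(k)}=\operatorname{conv}(R\cap\mathbb Z^n)$ for large $k$.*

*Proof.* Write $R=Q+\operatorname{cone}\{u^i\}$ with a polytope $Q$ and integer vectors $u^i$, and put $K=Q+\sum_i[0,3]u^i$. By [3, 5] it suffices to show $R'=K'+\operatorname{rec}R$. The inclusion $\supseteq$ is clear.

Let $x=q+\sum\lambda_iu^i\in R'$ with $q\in Q$ and $\lambda\ge0$. If $\lambda_i\ge2$, then $x-u^i\in R'$. Indeed, a cut $f$ of $R$ has either $\vec f(u^i)=0$ or $f(x-u^i)\le f(x-2u^i)-1<0$. So we may assume that all $\lambda_i<2$.

A cut $f$ of $K$ with $\vec f(u^i)\ge1$ for some $i$ has $f(x)\le f(x+u^i)-1<0$. Every other cut of $K$ is a cut of $R$. Thus $x\in K'$. □

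**Lemma 5.** *Let $P$ be a solid pointed polyhedron with recession cone $C$, and let $D$ be generated by the rational extreme rays of $C$. Let $R$ be a polyhedron with $\operatorname{rec}R=D$ and $R+C=P$. Suppose that*
$$P^{(k)}\subseteq R^{(k)}+C+\mathbb Rr\tag{3}$$
*for all $k$ and all irrational extreme rays $r$ of $C$. Then $P^{(k)}=R^{(k)}+C$ for all $k$. In particular, all $P^{(k)}$ are polyhedra.*

*Proof.* We may assume $D\ne C$. Suppose the equality holds for $k$. The set $Y=R^{(k+1)}+C$ is contained in $P^{(k+1)}$. It is a polyhedron by Lemma 4, and it is nonempty by (3).

Assume for contradiction that $x\in P^{(k+1)}\setminus Y$. As $R^{(k)}$ is pointed, it has a cut $f$ with $f(x)>0$. This is not a cut of $R^{(k)}+C$, so $\vec f$ is positive somewhere on $C$. Hence $f(y)>0$ for some $y\in Y$. Let $z$ be the first point of $Y$ on the segment from $x$ to $y$. Then $f(z)>0$.

Some inequality $g\le0$ defining $Y$ has $g(z)=0<g(x)$. By (3), $\vec g$ cannot vanish on an irrational extreme ray of $C$, so it is negative on all of them. Therefore $z\in R^{(k+1)}+D=R^{(k+1)}$, which contradicts $f(z)>0$. □

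**Proposition 1.** *Let $P$ be a solid pointed polyhedron in which every irrational edge contains an integer point. Then $\Pi(P)=\mathbb N$, and $P^{(k)}=\operatorname{conv}(P\cap\mathbb Z^n)+\operatorname{rec}P$ for large $k$.*

*Proof.* Let $Z$ consist of one integer point from each irrational edge, and put $R=\operatorname{conv}(Z\cup\operatorname{vert}P)+D$. For an irrational extreme ray $r$ we have $P\subseteq\operatorname{conv}Z+C+\mathbb Rr$. Since $Z\subseteq R^{(k)}$, condition (3) holds. Apply Lemmas 5 and 4. □

*Proof (Proof of Theorem 1).* Suppose $\Pi(S)$ is infinite. We must show that the sequence is eventually constant. Replacing $S$ by one of its closures, we may assume that it is a polyhedron $P$. We use induction on $n$, the case $n=0$ being trivial.

For each nonzero $r\in\operatorname{rec}P$, Lemma 3 shows that $\Pi(T)$ is infinite. By induction $T^{(k)}$, and hence $P_{r,k}$, is eventually constant. If $P$ contains a line, (2) finishes the proof.

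Otherwise choose $k<l$ in $\Pi(P)$ so large that $P_{r,k}=P_{r,l}$ for every extreme ray $r$. By (1), $P^{(k)}+\mathbb Rr=P^{(l)}+\mathbb Rr$. So every unbounded edge of $P^{(k)}$ meets $P^{(l)}\subseteq P^{(k+1)}$. By Corollary 1, Proposition 1 applies to $P^{(k)}$. □

## 3 Polyhedra with a Prescribed Pattern

### 3.1 Outline of the Proof

Use coordinates $(v,w)\in\mathbb R\times\mathbb R^4$ with $w=(w_1,w_2,w_3,y)$, and consider the independent linear forms
$$a_i(w)=w_i\quad(i=1,2,3),\qquad a_4(w)=\tfrac12(w_1-w_3)+\alpha(w_2-w_3)-y.$$
Let $C=\{(0,w)\mid a_i(w)\le0\text{ for all }i\}$. For a nonnegative $p\in\mathbb Z^4$ define the *block*
$$W(p):=\{(v,w)\mid 0\le v\le1,\ \ a_i(w)\le p_i\tau(v)\ \text{ for }i=1,\dots,4\}.$$
Then $W(p)=\operatorname{conv}\{(0,0),(1,0),x(p)\}+C$, where $x(p)$ is the point with $v=\frac12$ and $a_i(w)=p_i/2$ for all $i$.

The apex $x(p)$ will descend by one half in each round. This device comes from the classical triangle of large Chvátal rank [2], [7, Chapter 23]. Here it delays the round at which the irrationality of $C$ takes effect. The first step produces blocks that fail at one round, or from one round on.

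**Proposition 2.** *For every integer $N\ge0$,*
$$\Pi(W(N+2,N,N,0))=\mathbb N\setminus\{N+1\},\qquad \Pi(W(N,N,N,1))=\{1,\dots,N\}.$$

The second step combines blocks without raising the dimension.

**Proposition 3.** *For any blocks $W(p^0),\dots,W(p^{\ell-1})$ there is a solid polyhedron $P\subseteq\mathbb R^5$, with data in $\mathbb Q+\mathbb Q\alpha$ and recession cone $C$, such that $\Pi(P)=\bigcap_j\Pi(W(p^j))$.*

Every finite or cofinite $A\neq\mathbb N$ is a finite intersection of sets from Proposition 2. For $A=\mathbb N$ take $W(0)$, which is its own closure. So Theorem 2 follows from the two propositions.

### 3.2 The First Step

If $i\le3$ and $p_i\ge1$, the integral functions $w_i-(p_i-1)v$ and $w_i-(p_i-1)(1-v)$ have maximum $\frac12$ on $W(p)$. Hence
$$W(p)'\subseteq W(p^-),\tag{4}$$
where $p^-$ is obtained by lowering each positive entry among $p_1,p_2,p_3$ by one.

**Lemma 6.** *If $p_1,p_2,p_3\ge1$, $p_2=p_3$ and $p_1-p_3$ is even, then $W(p)'=W(p^-)$.*

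*Proof.* By (4) it suffices to show $f(x(p^-))\le0$ for every cut $f$ of $W(p)$. The hypotheses make $2x(p^-)$ an integer vector, so this value lies in $\frac12\mathbb Z$.

The $w$-part of $f$ is $\sum\mu_ia_i$ with $\mu\ge0$. The vector $u=(0;1,1,1,0)$ satisfies $x(p)=x(p^-)+u/2$ and $\vec f(u)=\mu_1+\mu_2+\mu_3\in\mathbb Z$.

If $\vec f(u)\ge1$, then $f(x(p^-))\le f(x(p))-\frac12<\frac12$, and we are done. Otherwise $\mu_4a_4$ has integer coefficients. This forces $\mu_4=0$, because $\alpha$ is irrational. Then $f(x(p^-))$ is the average of $f(0,0)\le0$ and $f(1,0)\le0$. □

*Proof (Proof of Proposition 2).* By Lemma 6, the first $N$ closures of both blocks are polyhedra, and the $N$-th closures are $W(2,0,0,0)$ and $W(0,0,0,1)$. So we may assume $N=0$.

We apply Lemma 3 with the irrational ray $r=(0;0,-1,0,-\alpha)$, on which $(a_1,\dots,a_4)=(0,-1,0,0)$. Here $B$ is the projection onto $(v,w_1,w_3)$.

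1. Let $P=W(0,0,0,1)$. Then $T=\{0\le v\le1,\ w_1\le0,\ w_3\le0\}$ is integral, so $P_{r,k}=P$ for all $k$. If some $P^{(k)}$ with $k\ge1$ were a polyhedron, by (1) it would meet the edge $x(0,0,0,1)+\mathbb R_+r$ of $P$. This edge lies in $\{v=\frac12\}$, contradicting Corollary 1. So $\Pi(P)=\emptyset$.

2. Let $P=W(2,0,0,0)$. Every closure contains $W(0)$, so (4) gives $P^{(k)}=W(0)$ for $k\ge2$. It remains to show that $P'$ is not a polyhedron.

   Now $T=\{0\le v\le1,\ w_1\le2\tau(v),\ w_3\le0\}$. The point $t=(\frac12,\frac12,0)$ lies in $T'$. Indeed, a cut $g$ of $T$ with positive $w_1$-coefficient has $g(t)\le g(\frac12,1,0)-\frac12<\frac12$ and $g(t)\in\frac12\mathbb Z$. For any other cut, $g(t)\le g(\frac12,0,0)\le0$.

   So $x(1,0,0,0)\in P_{r,1}$. If $P'$ were a polyhedron, by (1) it would contain a point $x=x(1,0,0,0)+\lambda r$. The odd positive multiples of $\alpha$ are dense modulo 1, so there is an odd $q>0$ for which $\delta=\lceil q\alpha\rceil-q\alpha$ satisfies $\delta\lambda<\frac14$. For a suitable $\theta\in[0,1)$, the form
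   $$f=\tfrac12a_1+\delta a_2+\theta a_3+qa_4$$
   has integer coefficients. Its maximum on $P$ is $\frac12$, so it is a cut. But $f(x)=\frac14-\delta\lambda>0$, a contradiction. □

*Proof (Proof of Theorem 4).* Delete the variable $w_1$, the form $a_1$ and the term $\frac12(w_1-w_3)$ of $a_4$. The proofs of (4), Lemma 6 and case 1 above apply unchanged. □

### 3.3 The Second Step

*Proof (Proof of Proposition 3).* Let $M$ be an integer bounding all entries $p^j_i$. Let $\psi$ be the piecewise linear interpolation of $-v^2$ at the integers, and define
$$\phi_i(v)=M\psi(v)+p^j_i\,\tau(v-j)\qquad\text{for }j\le v\le j+1 .$$
At an interior integer $j$, the slope of $\phi_i$ changes by $-2M+p^{j-1}_i+p^j_i\le0$. So each $\phi_i$ is concave, and
$$P=\{(v,w)\mid 0\le v\le\ell,\ \ a_i(w)\le\phi_i(v)\ \text{ for }i=1,\dots,4\}$$
is a polyhedron with recession cone $C$. It is solid, since it contains the four-dimensional cone $C\subseteq\{v=0\}$ and an integer point with $v=1$.

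The vector $z=(1,1,1,-1)$ has $a_i(z)=1$ for all $i$. Hence $P_j:=P\cap\{j\le v\le j+1\}$ is the image of $W(p^j)$ under
$$(v,w)\mapsto(v+j,\ w+M\psi(v+j)z).$$
On $0\le v\le1$ this is a unimodular affine map, so $\Pi(P_j)=\Pi(W(p^j))$.

**Claim.** $P^{(k)}\cap\{j\le v\le j+1\}=P_j^{(k)}$ for all $k$.

*Proof (Proof of Claim).* The inclusion $\supseteq$ is clear. Assume equality for $k$, and let $f$ be a cut of $P_j^{(k)}$ that is positive at some $x\in P_j^{(k)}$. Each end slice of $P_j$ is an integer point plus $C$, so $f\le0$ on both end slices. A segment from $x$ to a point of $P^{(k)}\setminus P_j$ crosses one of them, so $f\le0$ at that point too. Thus $f$ is a cut of $P^{(k)}$, and equality holds for $k+1$. ◇

A convex union of finitely many polyhedra is a polyhedron. So $P^{(k)}$ is a polyhedron iff every $P_j^{(k)}$ is. □

## 4 Closures in Dimension at Most Four

*Proof (Proof of Theorem 3, parts 1 and 2).* In dimension at most one, $P''=P'$ is a polyhedron. By (2), the same holds for a planar $P$ containing a line.

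Let $P\subseteq\mathbb R^2$ be pointed with $k\in\Pi(P)$. For an irrational extreme ray $r$ we have $m=0$, so $P_{r,k}=P$. By (1), every irrational edge of $P$ meets $P'$. Corollary 1 and Proposition 1 now give $\Pi(P)=\mathbb N$.

Let $n=3$ and $k\in\Pi(P)$ with $k\ge2$. By (2) and part 1, we may assume that $P$ is pointed. For an irrational extreme ray $r$ we have $m\le1$, so $P_{r,k}=P_{r,1}$ is a polyhedron. By (1), an unbounded edge of $P^{(k)}$ with direction $r$ lies in an edge of $P_{r,1}$. Since $P^{(k)}\subseteq(P_{r,1})'$, the latter edge contains an integer point, and this point belongs to $P^{(k)}$. So Proposition 1 applies to $P^{(k)}$. □

*Remark.* The two edges of $P=\{x_2\ge\frac12+\sqrt2\,|x_1|\}$ contain no integer point. By Corollary 1 and the proof above, $P'$ avoids the boundary of $P$ and is not a polyhedron. So Theorem 4 of [8], which deduces polyhedrality from avoiding the boundary, fails for unbounded sets.

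### 4.1 Outline of the Proof of Part 3

Assume that $\Pi(P)$ is infinite and contains $3,4,5$. By (2) and part 2, we may assume that $P\subseteq\mathbb R^4$ is pointed.

Fix an irrational extreme ray $r$, so that $m\le2$. By Lemma 3 and the proof of part 1, all $T^{(k)}$ are polyhedra, and they are eventually equal to a polyhedron $T_\infty$. Let $Q_k$ be the image of $P_{r,k}$ in $\mathbb R^4/\mathbb Rr$, on which $B$ is well defined. Then
$$Q_k=\{\xi\in Q_0\mid B\xi\in T^{(k)}\}.$$
Write $Q_\infty$ for the eventual value. By (1), $Q_k$ is the image of $P^{(k)}$ for $k=3,4,5$ and for all large $k$. Theorem 1 and Corollary 1 therefore give:
$$\text{every vertex of }Q_\infty\text{ is the image of an integer point of }P.\tag{5}$$

**Proposition 4.** *There is a polytope $K\subseteq P^{(4)}$ such that, for all $k\ge4$, every vertex of $Q_k$ is the image of a point of $K^{(k-4)}$.*

This implies part 3. Take the convex hull of the vertices of $P^{(4)}$ and of the polytopes $K$ for all irrational extreme rays, and add $D$ to obtain $R$. Then (3) holds for $P^{(4)}$ and $R$, so Lemma 5 applies.

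For the last sentence of Theorem 3, suppose $\Pi(S)=\mathbb N\setminus\{7\}$. Then $S'$ is a solid polyhedron with pattern $\mathbb N\setminus\{6\}$, which part 3 excludes.

If $m\le1$ or $T$ contains a line, then $T'=T_\infty$, and Proposition 4 follows from (5). From now on $T\subseteq\mathbb R^2$ is pointed. By the proof of part 1, its irrational edges contain integer points, and
$$T_\infty=\operatorname{conv}(T\cap\mathbb Z^2)+\operatorname{rec}T.$$
The first step describes $T^{(k)}\setminus T_\infty$. The second lifts this set to $P$.

### 4.2 The First Step

**Lemma 7.** *For each edge $E$ of $T_\infty$, either its inequality is valid for $T^{(3)}$, or there are unimodular affine coordinates $(v,h)$ and a number $p\ge1$ such that*
$$E=[0,1]\times\{0\},\qquad T_\infty\subseteq\{h\le0\},\qquad T^{(3)}\cap\{h\ge0\}\subseteq\{h\le p\,\tau(v)\}.$$

*Proof.* If $E$ is irrational, its outer normal is maximized over $T$ on an irrational edge, hence at an integer point. So its inequality is valid for $T$. Otherwise choose coordinates with $(0,0),(1,0)\in E$ and $T_\infty\subseteq\{h\le0\}$.

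We use the following observation. Let $g$ be integral with $h$-coefficient 1, and suppose $g\le0$ on $T\cap\mathbb Z^2$ and $g<2$ on $T$. Then $g\le0$ on $T^{(3)}$. Indeed, $g\le1$ on $T'$. The face $T'\cap\{g=1\}$ lies on a lattice line and has no integer point, so it is bounded. By Corollary 1 it misses $T''$. Thus $g$ is a cut of the polyhedron $T''$.

If $h<2$ on $T$, the observation gives the first alternative. Otherwise $T$ contains a point $(v^*,2)$. The segment from $(v^*/2,1)$ to $((v^*+1)/2,1)$ lies in $T$, so it has no integer point. After an integer shear we may therefore assume $0<v^*<1$.

Separating $(0,1)$ and $(1,1)$ from $T$ gives inequalities
$$h-av<1,\qquad h-b(1-v)<1$$
valid on $T$. Evaluating them at $(v^*,2)$ shows $a,b>1$.

On $T$, the function $g=h-\lfloor a\rfloor v$ is less than 1 where $v\le0$, and less than 2 where $0\le v\le1$. Where $v\ge1$ we have $h<1$, so $g<0$. The observation gives $h\le\lfloor a\rfloor v$ on $T^{(3)}$, and symmetrically $h\le\lfloor b\rfloor(1-v)$. This is the second alternative. □

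In the second alternative, call $\Delta_k:=T^{(k)}\cap\{h\ge0\}$ the *bump* over $E$. For $k\ge3$, the set $T^{(k)}$ is the union of $T_\infty$ and finitely many bounded bumps. A segment or half-line in $T^{(k)}$ can leave $\Delta_k$ only through $E$. This gives an extension property:

**(E)** If an affine $g$ is nonpositive on $E$ and positive somewhere on $\Delta_k$, then $g\le0$ on $T^{(k)}\setminus\Delta_k$, and $g$ is decreasing on $T$.

From (E) and Corollary 1 we get, for $k\ge3$,
$$\Delta_{k+1}=\Delta_k',\qquad \Delta_{k+1}\setminus E\subseteq\operatorname{int}\Delta_k.\tag{6}$$

### 4.3 The Second Step

Let $k\in\{3,4\}$. Call a face $G$ of $P^{(k)}$ *transversal* if $r\in\operatorname{rec}G$ and the direction space of $G$ meets the plane $\ker B$ only in $\mathbb Rr$.

For such a face, $(r,0)$ is not in the span of $V(G)\cap\mathbb Z^5$, since that rational subspace would otherwise contain $\ker B\times\{0\}$. So there is a form $s$ on $V(G)$ that vanishes on $V(G)\cap\mathbb Z^5$ and has $\vec s(r)=1$. All real multiples of $s$ lie in $\mathcal L(G)$.

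**Lemma 8.** *Let $G$ be a transversal face of $P^{(k)}$. Let $g$ be affine and decreasing on $BG$, with $\max_{BG}g<1$ and $g\circ B\in\mathcal L(G)$. Then $g\le0$ on $B(G\cap P^{(k+1)})$.*

*Proof.* Every extreme ray of $\operatorname{rec}G$ other than $r$ has a nonzero image under $B$. So Lemma 1 applies to $g\circ B-\varepsilon s$ for all small $\varepsilon>0$. Let $\varepsilon\to0$. □

*Proof (Proof of Proposition 4).* Fix a bump with $\Delta_4\ne E$. The fibres of $B:Q_3\to T^{(3)}$ are intervals. Their endpoints form one or two continuous graphs over $T^{(3)}$. Fix one of these graphs.

**Claim 1.** Over $\Delta_4$, the graph lies in a single facet of $Q_3$, whose preimage in $P^{(3)}$ is transversal.

*Proof (Proof of Claim).* Let $\xi$ be a point of the graph over $\Delta_4\setminus E$. Let $\bar G$ be the smallest face of $Q_3$ containing $\xi$, and let $G$ be its preimage in $P^{(3)}$. Since $\xi$ is an endpoint of its fibre, $G$ is transversal.

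Suppose that $I=BG$ has dimension at most one. If $I$ is unbounded, it meets $T_\infty$, because bumps are bounded. Then $\bar G$ contains a vertex of $Q_\infty$, so by (5) $I$ contains an integer point. Thus Lemma 2 applies to $I$ in every case.

As $B\xi\notin T_\infty$, that lemma gives a cut $g$ of $I$, decreasing on $I$, with $g(B\xi)>0$. But $\xi\in Q_4$ is the image of a point of $G\cap P^{(4)}$, contradicting Lemma 8.

So every such $\xi$ lies in the relative interior of a facet. Since $\Delta_4\setminus E$ is connected and dense in $\Delta_4$, the claim follows. ◇

Let $H$ be the corresponding supporting hyperplane of $P^{(3)}$, with its form $s$, and put $F_k=H\cap P^{(k)}$. Then $BF_k\subseteq T^{(k)}$, and $\Delta_k\subseteq BF_k$ for $k=4,5$.

We use $(v,h,s)$ as affine coordinates on $H$. The points of the graph over the two ends of $E$ are vertices of $Q_\infty$. By (5), $(0,0,0)$ and $(1,0,0)$ are integer points of $P$. So in these coordinates
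$$H\cap\mathbb Z^4=\mathbb Z\times\nu\mathbb Z\times\{0\}$$
for some integer $\nu\ge0$.

**Claim 2.** $\nu=1$.

*Proof (Proof of Claim).* Put $\mu_k=\max\{h\mid(\frac12,h)\in\Delta_k\}$, and let $k\in\{3,4\}$. Since $\mu_4>0$, (6) gives $\mu_{k+1}<\mu_k$.

A cut of $\Delta_k$ is nonpositive on $E$, so it removes points only if its $h$-coefficient $b$ is positive. It then reads $h\le\lambda(v)$, where $\lambda$ is affine, $\lambda(0)$ and $\lambda(1)$ are nonnegative multiples of $1/b$, and $h<\lambda(v)+1/b$ on $\Delta_k$. Rounding $\lambda(0)$ and $\lambda(1)$ down to integers gives a cut with $b=1$ that is at least as strong.

Hence $\mu_{k+1}=\lambda(\frac12)$ for some cut with $b=1$. It follows that $2\mu_{k+1}\in\mathbb Z$ and $\mu_k<\mu_{k+1}+1$. Therefore
$$2\mu_4-2\mu_5=1.\tag{7}$$

Suppose some $q\ge2$ divides $\nu$. For the cut just chosen, round $\lambda(0)$ and $\lambda(1)$ down to multiples of $q$, and call the resulting affine function $\lambda_0$. Put $g=(h-\lambda_0(v))/q$. Then $g<1$ on $\Delta_k$, $g\le0$ on $E$, and $g(\frac12,\mu_k)>0$. Also, $g\circ B$ is integer-valued on $H\cap\mathbb Z^4$.

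By (E) and Lemma 8 applied to $F_k$, we get $g\le0$ on $\Delta_{k+1}$. So
$$\mu_{k+1}\le\lambda_0(\tfrac12)\le\lambda(\tfrac12)=\mu_{k+1}.$$
Thus $q$ divides both $2\mu_4$ and $2\mu_5$, contradicting (7). ◇

**Claim 3.** $\Delta_4\times\{0\}\subseteq F_4$.

*Proof (Proof of Claim).* Let $t$ be a vertex of $\Delta_4$ outside $E$. Let $x=(t,s_1)$ be the point of $F_4$ over $t$ with the least value of $s$. It suffices to show $s_1\le0$, so assume $s_1>0$.

Some facet-defining inequality $f\le0$ of $P^{(4)}$ has $f(x)=0$ and $\vec f(r)<0$. By local finiteness, either $f$ can be scaled to a cut of $P^{(3)}$, or $f\le0$ is valid for $P^{(3)}$. Let $\varepsilon>0$ be small.

1. Suppose $f$ is a cut of $P^{(3)}$. On $H$ write $f=g(v,h)-\rho s$ with $\rho>0$. Then $g(t)=\rho s_1>0$ and $g\le0$ on $E$. By (E), $g$ is decreasing on $T$.

   The function $f+\varepsilon s$ is decreasing on $F_3$. For recession directions with $\vec s<0$, this follows from $\vec f\le0$. For those with $\vec s\ge0$, it follows from $f+\varepsilon s=g-(\rho-\varepsilon)s$. This function also lies in $\mathcal L(F_3)$, has maximum below 1 on $F_3$, and is positive at $x\in P^{(4)}$. This contradicts Lemma 1.

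2. Suppose $f\le0$ on $P^{(3)}$. Then $G=F_3\cap\{f=0\}$ is a face of $P^{(3)}$ containing $x$, and $B$ is injective on $\operatorname{aff}G$. By (6) and local finiteness, some nonconstant cut $g$ of $\Delta_3$ vanishes at $t\in\operatorname{int}\Delta_3$.

   By (E), $g<1$ on $T^{(3)}$ and $g$ is decreasing on $T$. So Lemma 1 applies to $g\circ B+\varepsilon s$ on $G$. This function is positive at $x$, again a contradiction. ◇

By Claim 2, the map $\varphi:\mathbb R^2\to\mathbb R^4$ sending $t$ to the point $(t,0)$ of $H$ is an integral affine map. By Claim 3, $\varphi(\Delta_4)\subseteq P^{(4)}$.

Let $K$ be the convex hull of one integer point for each vertex in (5), together with the polygons $\varphi(\Delta_4)$ for all bumps with $\Delta_4\neq E$ and all endpoint graphs.

Consider a vertex of $Q_k$ with $k\ge4$. If it lies over $T_\infty$, it is a vertex of $Q_\infty$, and so it is the image of an integer point of $K$. Otherwise it is an endpoint of a fibre over some $\Delta_k\setminus E$. It is then the image of a point of $\varphi(\Delta_k)$, and $\varphi(\Delta_k)\subseteq K^{(k-4)}$ by (6). □

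## 5 Epilogue

For solid closed convex sets, the patterns are exactly the finite and cofinite subsets of $\mathbb N$, and dimension five is necessary and sufficient to obtain them all. So outside the case of rational recession cones, no fixed number of polyhedral rounds guarantees that the next round is polyhedral.

Two questions remain. Our proofs of Theorems 1 and 3 use the full-dimensional integer hull, through Lemma 3, and we have not shown that this assumption can be dropped. We have also not listed all the patterns that occur in dimensions three and four.
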